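\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{fullpage}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\def\ex{\mathbb{E}}
\def\pr{\mathbb{P}}
\def\un{\mathbf{1}}
\def\cL{\mathcal{L}}

\begin{document}
\parindent 0pt
\parskip 7pt

\title{Almost sure autoregressive representation of long-memory aggregates with monotone responses: An exact tail condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Aggregating units whose responses to a common shock die out monotonically gives a moving average with nonincreasing weights $u_k$. Under long memory its autoregressive coefficients sum to one, but they need not be absolutely summable, so the infinite autoregression need not converge absolutely. We study its almost sure convergence for aperiodic weights. For $0<d<1/2$ and centered i.i.d.\ shocks, the moving average and the autoregression converge almost surely for all such weights with $u_k=O(k^{d-1})$ if and only if $\pr(|\epsilon_0|>x)=O(x^{-1-2d})$. This is strictly more than the moving average alone requires. For strictly stationary martingale differences with finite variance, square summability of the weights is enough. The autoregression also converges almost surely for every centered weakly stationary process whose autocovariance is convex, aperiodic and tends to zero. In these finite-variance cases, the sum of the coefficients of the best linear predictor of order $n$ tends to one exactly under long memory.
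\medskip

\noindent JEL Classification Code: C22, C43.
\end{abstract}

\section{Introduction}

Heterogeneity alone can produce long memory in an aggregate series, as Robinson (1978) and Granger (1980) showed for averages of random AR(1) processes (see also Zaffaroni, 2004). The aggregate is obtained as a moving average $X_t=\sum_{k\ge0}u_k\epsilon_{t-k}$. Since its past values are observed and its shocks are not, it is often used as an autoregression $X_t=\sum_{k\ge1}a_kX_{t-k}+\epsilon_t$ (Lewbel, 1994). Candelpergher, Miniconi and Pelgrin (2015) proved for AR(1) units that $\sum a_k=1$ exactly when the aggregate has long memory. They remarked that this unit root should extend to other Wold decompositions with decreasing nonnegative weights, and they warned that finite autoregressions may misidentify the sum. This paper asks whether, in that wider class, the infinite autoregression converges on the observed path, and whether finite autoregressions recover its unit root.

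For AR(1) units the first question is easy. Moment sequences are log-convex, so $a_k\ge0$ by a theorem of Kaluza (1928), and the autoregression converges absolutely. If the weights are only nonincreasing, as with contracts of heterogeneous lengths, then $1-a_1-\dots-a_n$ is a renewal sequence. The unit root follows from the renewal theorem (Erd\H{o}s, Feller and Pollard, 1949; see also Ford, Savostyanov and Zamarashkin, 2013), but absolute summability is lost. De Bruijn and Erd\H{o}s expected it to hold, Kingman posed it as a problem, and Ibragimov disproved it in 1975.\footnote{See Gomilko and Tomilov (2017) for this history and the original references.} Gomilko and Tomilov (2017) showed that $\sum a_k^2<\infty$ for all aperiodic weights, and that $\sum|a_k|=\infty$ can occur with $u_k=O(k^{d-1})$ for every $d>0$. Prediction theory gives spectral conditions for convergence in mean square (Wiener and Masani, 1958; Bloomfield, 1985; Pourahmadi, 2001), and detailed results under long memory when the $a_k$ decay regularly (Kokoszka and Taqqu, 1995; Inoue and Kasahara, 2006). We know of no earlier almost sure result that covers all monotone weights, even for Gaussian shocks.

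Our main result is an exact condition on the shocks. Let $0<d<1/2$ and let the shocks be i.i.d.\ and centered. Both representations hold almost surely for all nonincreasing aperiodic weights with $u_k=O(k^{d-1})$ if and only if
\[
\pr(|\epsilon_0|>x)=O(x^{-(1+2d)}).
\]
The moving average only needs a moment of order greater than $1/(1-d)$, and $1/(1-d)<1+2d$. Between these two exponents there are well-defined aggregates whose autoregression converges in probability and is unbounded on almost every path. At the boundary of stationarity we prove almost sure convergence for all square-summable weights in the class, when the shocks are strictly stationary martingale differences with finite variance. For processes with a convex aperiodic autocovariance tending to zero, which arise from idiosyncratic shocks, weak stationarity is enough. Finally, for square-summable weights and white noise shocks, we show that the best finite autoregressions recover the sum of the coefficients in the limit.

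The proof splits the autoregressive coefficients into a summable part and a series of band-limited parts. We bound the latter in $\ell^q$ on both sides of $q=2$, and treat each of them by subtracting a local average from the process, as in a paraproduct. Estimates for renewal generating functions on dyadic frequency bands go back to Littlewood and were developed by Gomilko and Tomilov (2017). Ours use the harmonic function from the classical proof of Kolmogorov's weak-type inequality. The counterexamples follow Gomilko and Tomilov in adding a small mass at a distant integer and applying Baire's theorem. What we add there is a count of the shocks that this mass amplifies.

Section 2 describes the model and its elementary properties. Section 3 states the theorems, Section 4 applies them to three aggregation schemes, and Section 5 concludes. All proofs are in the Appendix.

\section{Aggregating monotone individual responses}

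\subsection{Individual dynamics}

Unit $i$ responds to a common shock $\epsilon_t$, $t\in\mathbb Z$, according to
\[
x_{i,t}=\sum_{k\ge0}g_i(k)\,\epsilon_{t-k},\qquad 1=g_i(0)\ge g_i(1)\ge\cdots,\qquad g_i(k)\to0 .
\]
The functions $g_i$ are i.i.d.\ and independent of the shocks. An AR(1) unit has $g_i(k)=\varphi_i^k$ with $0\le\varphi_i<1$. As the number of units grows, the average response converges at each lag to $u_k=\ex g_i(k)$. We call a sequence $u=(u_k)_{k\ge0}$ an \emph{admissible response} if it satisfies two assumptions.

\textbf{Assumption 1:} $1=u_0\ge u_1\ge u_2\ge\cdots$ and $u_k\to0$.\\
\textbf{Assumption 2:} The integers $k\ge1$ with $u_k<u_{k-1}$ have greatest common divisor one.

Assumption 1 is inherited from the units. Assumption 2 is aperiodicity, and holds as soon as $u_1<1$. It excludes cases such as $X_t=\epsilon_t+\epsilon_{t-1}$, whose autoregressive coefficients do not tend to zero. The assumptions on the shocks are given in each statement. A \emph{white noise} is a centered uncorrelated sequence with constant variance $\sigma^2\in(0,\infty)$.

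\subsection{Aggregate dynamics}

We define the aggregate as the moving average with the limiting weights. Put $U(z)=\sum_{k\ge0}u_kz^k$ and $1/U(z)=1-\sum_{k\ge1}a_kz^k$. The two representations under study are
\begin{align}
X_t&=\sum_{k\ge0}u_k\,\epsilon_{t-k},\label{MA}\\
X_t&=\sum_{k\ge1}a_kX_{t-k}+\epsilon_t,\label{AR}
\end{align}
where the series are summed in their natural order. The aggregate has \emph{long memory} if $\sum u_k=\infty$. We write $m_n=u_0+\dots+u_{n-1}$.

Let $\xi$ be a positive integer random variable with $\pr(\xi>k)=u_k$, and put $p_k=\pr(\xi=k)=u_{k-1}-u_k$. Let $r_n$ be the probability that a random walk started at $0$, with steps distributed as $\xi$, visits $n$.

\begin{proposition}\label{basic}
Let $u$ be admissible.
\begin{itemize}
\item[(i)] We have $1-\sum_{k=1}^na_k=r_n$ and $\sum_{k\ge1}a_k=1-1/\sum_{k\ge0}u_k$. If $\sum u_k<\infty$, then $\sum|a_k|<\infty$.
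\item[(ii)] Let $1<q\le2$ and $\sum u_k^q<\infty$. Suppose that the shocks are martingale differences bounded in $\cL^q$, or that $q=2$ and they are a white noise. Then (\ref{MA}) and (\ref{AR}) hold in $\cL^q$.
\end{itemize}
\end{proposition}

Proof: Appendix A.

Part (i) is classical renewal theory, and part (ii) is a short consequence of it. Neither gives convergence along a path when $\sum|a_k|=\infty$.

\section{Long-memory aggregates and the convergence of the autoregression}

\subsection{The tail condition}

\begin{theorem}\label{tail}
Let $0<d<1/2$.
\begin{itemize}
\item[(i)] Suppose that the shocks are martingale differences and
\begin{equation}\label{tailcond}
\sup_t\,\pr(|\epsilon_t|>x)=O(x^{-(1+2d)})\qquad(x\to\infty).
\end{equation}
Then (\ref{MA}) and (\ref{AR}) hold almost surely for every admissible response with $u_k=O(k^{d-1})$.
\item[(ii)] Suppose that the shocks are i.i.d.\ and (\ref{tailcond}) fails. Then there is an admissible response with $u_k=o(k^{d-1})$ and the following property: if (\ref{MA}) converges almost surely, the partial sums of the series in (\ref{AR}) are almost surely unbounded.
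\end{itemize}
Hence, for centered i.i.d.\ shocks, (\ref{tailcond}) is necessary and sufficient for both representations to hold almost surely for all admissible responses with $u_k=O(k^{d-1})$.
\end{theorem}

Proof: Appendices B and C for (i), and Appendix D for (ii).

We make three remarks. First, the proviso in (ii) is met if the shocks are centered and have a moment of order greater than $1/(1-d)$. Proposition \ref{basic} then shows that the unbounded partial sums converge in probability. Second, the necessity concerns the class of responses. A particular response may need less, as the first example of Section 4 shows.

Third, the exponent has a simple origin. Suppose that a fraction $L^{d-1}$ of the units keeps each shock for exactly $L$ periods. The autoregressive coefficients then contain echoes, roughly $L$ lags apart, and about $L^{2d}$ of them stay distinct. Each of the $L^{1+2d}$ shocks in that range enters some truncation error with a weight of order at least $1/L$. So $L^{1+2d}\,\pr(|\epsilon_0|>L)$ has to be bounded. Part (i) shows that no combination of time scales requires more.

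\subsection{Square-summable responses}

The exponents $1/(1-d)$ and $1+2d$ meet at $d=1/2$. The next theorem covers this critical case, and with it every admissible response for which the aggregate has finite variance.

\begin{theorem}\label{square}
Let $u$ be admissible with $\sum u_k^2<\infty$, let the shocks be a white noise, and define $X_t$ by (\ref{MA}) in $\cL^2$. Then (\ref{AR}) holds almost surely in each of the following cases:
\begin{itemize}
\item[(a)] the shocks are strictly stationary martingale differences;
\item[(b)] $\inf_{0<|\theta|\le\pi}|U(e^{i\theta})|>0$.
\end{itemize}
However, there are an admissible square-summable response and independent shocks, each with mean zero and variance one, for which the partial sums in (\ref{AR}) at $t=0$ are almost surely unbounded.
\end{theorem}

Proof: Appendices C and D.

Case (a) includes centered i.i.d.\ shocks and stationary GARCH shocks with finite variance. The last statement shows that strict stationarity cannot be removed from (a), although it plays no role in Theorem \ref{tail}(i).

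\subsection{Time series implications}

With idiosyncratic shocks, aggregation averages autocovariances instead of responses. The resulting process need not have martingale difference innovations. Case (b) applies to it whenever its autocovariance is convex and aperiodic.

\begin{theorem}\label{convex}
Let $(X_t)$ be a centered weakly stationary process with autocovariance $\gamma(h)\to0$. Suppose that $\nu_k=\gamma(k-1)-2\gamma(k)+\gamma(k+1)\ge0$ for all $k\ge1$, and that the integers $k$ with $\nu_k>0$ have greatest common divisor one. Then $(X_t)$ has a Wold decomposition (\ref{MA}) with an admissible response, and (\ref{AR}) holds in $\cL^2$ and almost surely. If $\sigma^2$ is the innovation variance, then
\[
\sum_{k\ge1}a_k=1-\sigma\Big(\sum_{h\in\mathbb Z}\gamma(h)\Big)^{-1/2}.
\]
In particular the sum equals one if and only if $\gamma$ is not summable.
\end{theorem}

Proof: Appendix C.

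We now turn to finite autoregressions. Let $\sum_{k=1}^n\phi_{n,k}X_{t-k}$ be the best linear predictor of $X_t$ from $n$ lags. Write $\sigma_n^2$ for its mean squared error and $s_n=\sum_{k=1}^n\phi_{n,k}$ for its persistence. Convergence of these predictors in mean square gives no direct control of $s_n$, which is the value of a polynomial at a single point.

\begin{theorem}\label{finite}
Let $u$ be admissible with $\sum u_k^2<\infty$, and let the shocks be a white noise. For every $n\ge1$,
\[
0\le\frac{\sigma_n^2}{\sigma^2}-1\le\frac{m_n}{n},\qquad\qquad 0<1-s_n\le\frac{16}{\sqrt{m_n}} .
\]
The bound on the error is also satisfied by a predictor from $n$ lags whose coefficients sum to one. Moreover $s_n\to\sum_{k\ge1}a_k$, so that $s_n\to1$ if and only if the aggregate has long memory.
\end{theorem}

Proof: Appendix E.

Thus the unit root is visible in population autoregressions of growing order, both here and under the assumptions of Theorem \ref{convex}. Candelpergher, Miniconi and Pelgrin (2015) suggested imposing it as a constraint. With that constraint, the best predictor has relative excess error at most $m_n/n=O(n^{-1/2})$, whether or not the memory is long. The bound $m_n/n$ is exact when $X_t=\epsilon_t$.

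\section{Examples}

\paragraph{AR(1) units}
If $\varphi_i$ has a Beta distribution with second parameter $1-d$, then $u_k=\ex\varphi_i^k$ is of exact order $k^{d-1}$. By Kaluza's theorem and Proposition \ref{basic}, the $a_k$ are nonnegative and sum to one. For $0<d<1/2$, both representations therefore hold almost surely for centered i.i.d.\ shocks with a moment of order greater than $1/(1-d)$. The gap between the two exponents is not visible in this model.

\paragraph{Contracts of heterogeneous lengths}
Let $g_i(k)=\un\{k<T_i\}$, so that unit $i$ keeps a shock for $T_i$ periods, in the spirit of Taylor (1980). Then $u_k=\pr(T_i>k)$, and every admissible response arises in this way. Take $d=0.3$ and i.i.d.\ symmetric stable shocks of index $\beta$. The aggregate exists for all length distributions with $\pr(T_i>k)=O(k^{-0.7})$ as soon as $\beta>10/7$. By Theorem \ref{tail}, its autoregression converges almost surely for all the aperiodic ones if and only if $\beta\ge1.6$. At $\beta=1.5$ the outcome depends on the distribution of the lengths.

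\paragraph{Idiosyncratic shocks and duration models}
If the units have independent shocks, their normalized sum has autocovariance proportional to $\ex\sum_kg_i(k)g_i(k+h)$, provided this is finite. For $h\ge0$ it equals $\ex[\varphi_i^h/(1-\varphi_i^2)]$ for AR(1) units and $\ex(T_i-h)_+$ for contracts. Both are convex in $h$, as is any mixture of them. The renewal-reward processes of Taqqu and Levy (1986), the error-duration model of Parke (1999) and the monotone trawl processes of Barndorff-Nielsen (2011) also have convex autocovariances, when they are stationary with finite variance. Subject to aperiodicity, Theorems \ref{convex} and \ref{finite} apply to all of these after centering. No regular variation of the durations is needed.

\section{Conclusion}

For monotone aperiodic responses of order $k^{d-1}$, $0<d<1/2$, the tail exponent $1+2d$ is exactly what centered i.i.d.\ shocks need in order to guarantee an almost sure autoregressive representation. With stationary martingale differences of finite variance, the representation holds for every square-summable response in the class, and finite autoregressions recover its unit root. We have not determined whether the martingale property is needed in Theorem \ref{square}(a), or whether the power $m_n^{-1/2}$ in Theorem \ref{finite} can be improved.

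\newpage
\section*{Appendix: Proofs}

It suffices to consider $t=0$. Put $e_k=\epsilon_{-k}$ and $Y_k=X_{-k}=\sum_{j\ge0}u_je_{k+j}$. Let $b_0=1$, $b_k=-a_k$ for $k\ge1$, and
\[
S_n=\sum_{k=0}^nb_kY_k .
\]
Then (\ref{AR}) means that $S_n\to e_0$. The sequences $u,b,r$ are extended by zero to negative indices. For a sequence $x$ on $\mathbb Z$ we write $(\nabla x)_k=x_k-x_{k-1}$, $\hat x(\theta)=\sum_kx_ke^{ik\theta}$, and $\|x\|_q$ for its $\ell^q$ norm. We put $F(z)=\ex z^\xi$ and $\psi(\theta)=1-F(e^{i\theta})$. By Assumption 2, $\operatorname{Re}\psi(\theta)>0$ for $0<|\theta|\le\pi$. Constants $C$ may depend on the response, the law of the shocks and fixed exponents, but not on the scales $N$ and $M$ used below.

We use two standard maximal inequalities. For martingale differences and $1<q\le2$, the inequalities of Burkholder (1973) and Doob give
\begin{equation}\label{max}
\Big\|\sup_{n'\le n}\Big|\sum_{k=n'}^nx_ke_k\Big|\Big\|_{\cL^q}\le C_q\,\|x\|_q\,\sup_k\|e_k\|_{\cL^q}.
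\end{equation}
The supremum is over intervals, so the reversal of time is harmless. For a white noise and $1<q<2$, (\ref{max}) holds with both $\cL^q$ norms replaced by $\cL^2$ norms. This is the theorem of Christ and Kiselev (2001), applied to the bounded map $x\mapsto\sum x_ke_k$ from $\ell^q$ to $\cL^2$.

\subsection*{Appendix A}

\textbf{Proof of Proposition \ref{basic}.} Since $(1-z)U(z)=1-F(z)$ and $\sum r_nz^n=1/(1-F(z))$, we have
\begin{equation}\label{ur}
b=\nabla r,\qquad\sum_{j=0}^nu_jr_{n-j}=1\quad(n\ge0).
\end{equation}
The renewal theorem gives $r_n\to1/\ex\xi=1/\sum u_k$. If $\sum u_k<\infty$, then $U$ has no zero in the closed unit disc, and $b\in\ell^1$ by Wiener's lemma. This proves (i).

Whenever the $Y_k$ are defined, the identity $(b*u)_i=0$ for $i\ge1$ and a summation by parts give
\begin{equation}\label{rem}
S_n-e_0=\sum_{i>n}\zeta_{n,i}\,e_i,\qquad
\zeta_{n,i}=\sum_{k=0}^nb_ku_{i-k}=r_nu_{i-n}-\sum_{k<n}r_kp_{i-k}.
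\end{equation}
Under the assumptions of (ii), $\|\sum x_ke_k\|_{\cL^q}\le C\|x\|_q$. So (\ref{MA}) converges in $\cL^q$, and it remains to show that $(\zeta_{n,i})_{i>n}$ tends to zero in $\ell^q$. If $\sum u_k<\infty$, its $\ell^1$ norm is at most $\|u\|_1\sum_{k>n}|b_k|$. Otherwise $r_n\to0$. The last sum in (\ref{rem}) is the probability that the walk first enters $[n,\infty)$ at $i$. It is at most $r_i$, and its total over $i>n$ is at most one. The $\ell^q$ norm is therefore at most $r_n\|u\|_q+\sup_{i>n}r_i^{1-1/q}$, which tends to zero. $\square$

\subsection*{Appendix B}

This appendix is deterministic. We assume that $u$ is admissible and $\sum u_k=\infty$. Put
\[
l_N=\ex[\xi;\,\xi\le N],\qquad\kappa_N=\frac1{Nm_N}\sum_{k=0}^{N-1}(k+1)u_k\in(0,1].
\]
Then $m_N=\ex\min(\xi,N)=l_N+Nu_N$ and $l_N\uparrow\infty$. Fix a power of two $N_0\ge2$ with $l_{N_0}\ge1$. A \emph{scale} is a power of two $N\ge N_0$, and all sums over $N$ run over scales.

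\begin{lemma}\label{scales}
(i) If a set of scales satisfies $\sup m_N\le2\inf m_N$, then the sum of $\kappa_N$ over it is at most $4$.

(ii) Suppose that $u_k=O(k^{d-1})$ with $0<d\le1/2$, and put $\lambda_N=m_N/(l_NN^d)$. Then $\sum_N\lambda_N^s<\infty$ for every $s>0$.
\end{lemma}

Proof: For every scale $M$,
\[
\sum_{N\le M}\kappa_Nm_N\le\sum_{k<M}(k+1)u_k\sum_{N\ge k+1}\frac1N\le2m_M,
\]
which gives (i). For (ii), consider the finitely many scales with $2^i\le l_N<2^{i+1}$, and let $M$ be the largest. For each of them,
\[
u_N-u_M=\pr(N<\xi\le M)\le(l_M-l_N)/N\le l_N/N .
\]
Hence $\lambda_N=N^{-d}+N^{1-d}u_N/l_N\le2N^{-d}+C2^{-i}(N/M)^{1-d}$. Raise this to the power $s$, and sum over these scales and then over $i\ge0$. $\square$

Let $B_N=\{\theta:1/(4N)\le|\theta|\le1/N\}$, $\eta_N=\min_{B_N}|\psi|$ and $\Lambda_N=1/(N\eta_N)$.

\begin{lemma}\label{band}
We have $\Lambda_N\le Cm_N/l_N^2$. For every $s>1$,
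\[
\int_{B_N}|\psi(\theta)|^{-s}\,d\theta\le C\,\eta_N^{1-s}/m_N .
\]
\end{lemma}

Proof: By symmetry take $0<\theta\le1/N$. On $\{\xi\le N\}$ we have $\sin\theta\xi\ge\theta\xi/2$. On $\{\xi>N\}$ we use the Cauchy--Schwarz inequality and $\ex\sin^2\theta\xi\le2\operatorname{Re}\psi(\theta)$. This gives
\[
|\psi|\ge\ex\sin\theta\xi\ge\theta l_N/2-(2u_N|\psi|)^{1/2}.
\]
Also $u_N\le m_N/N$ and $|\psi|\le\ex\min(\theta\xi,2)\le2m_N/N$. Hence $\theta l_N/2\le2(2m_N|\psi|/N)^{1/2}$, and $|\psi|\ge l_N^2/(512Nm_N)$ on $B_N$.

For $\eta>0$, the function $\operatorname{Re}[\eta/(\eta+1-F(z))]$ is nonnegative and continuous on the closed disc, and harmonic inside. It is at least $1/2$ where $|1-F|\le\eta$. At $z=1-1/N$ it is at most $2N\eta/m_N$, because $1-F(z)\ge\ex(1-e^{-\xi/N})\ge m_N/(2N)$. The Poisson kernel at this point is at least $N/4$ for $|\theta|\le1/N$. The Poisson formula therefore gives
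\[
\big|\{\theta\in B_N:|\psi(\theta)|\le\eta\}\big|\le32\pi\eta/m_N .
\]
Multiply by $s\eta^{-s-1}$ and integrate over $\eta\ge\eta_N$. $\square$

Fix a smooth even function $\chi$ with values in $[0,1]$, equal to $1$ on $[-1/2,1/2]$ and to $0$ outside $(-1,1)$. For $M\ge1$ define the sequence $\omega^M$ by $\hat\omega^M(\theta)=\chi(M\theta)$ on $[-\pi,\pi]$. Then $\omega^M_k=M^{-1}\omega(k/M)$ for a Schwartz function $\omega$, so
\begin{equation}\label{kernel}
|\omega_k^M|+M|(\nabla\omega^M)_k|\le CM^{-1}(1+|k|/M)^{-2}.
\end{equation}
Put $\Delta^N=\omega^N-\omega^{2N}$. Its transform is supported in $B_N$ and bounded by one.

Suppose that $y\in\ell^1$ and that $\hat y$ vanishes near $0$. Then $y*r$ has transform $\hat y/\psi$, as one sees by replacing $r_k$ with $r_ks^k$ and letting $s\uparrow1$. In the same way $y*\un_{[0,\infty)}$ has transform $\hat y/(1-e^{i\theta})$. Moreover $y*r\in\ell^1$. Indeed $\hat y/\psi=\hat y/(\psi+\hat\omega^M)$ for large $M$, and this denominator has no zero, so Wiener's lemma applies.

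\begin{lemma}\label{lq}
For $1<q\le3$ we have $\|\Delta^N*r\|_q^q\le CN\Lambda_Nm_N^{1-q}$.
\end{lemma}

Proof: Write $x=\Delta^N*r$ and $m=m_N$. The Hausdorff--Young inequality and Lemma \ref{band} give
\[
\|x\|_3^3\le\Big(\int_{B_N}|\psi|^{-3/2}\Big)^2\le C\eta_N^{-1}m^{-2}.
\]
So the terms with $|x_k|>1/m$ contribute at most $m^{3-q}\|x\|_3^3\le C\eta_N^{-1}m^{1-q}$ to $\|x\|_q^q$.

For the other terms, choose an integer $R\ge1$ with $s=1+1/(2R+1)<q$. For any $\eta>0$,
\[
\frac1\psi=\sum_{j=1}^R\frac{\eta^{j-1}}{(\eta+\psi)^j}+\frac{\eta^R}{\psi(\eta+\psi)^R}.
\]
The function $1/(\eta+\psi)=\sum_{j\ge0}F^j/(1+\eta)^{j+1}$ has nonnegative coefficients with sum $1/\eta$. Also $|\eta+\psi|\ge|\psi|$. Multiplying by $\hat\Delta^N$ and using Lemma \ref{band}, we obtain $x=x'+x''$ with
\[
\|x'\|_1\le C/\eta,\qquad\|x''\|_2^2\le C\eta^{2R}\eta_N^{-2R-1}/m .
\]
Given $v>0$, take $\eta=\eta_N(mv)^{1/(2R+1)}$. Then
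\[
\#\{k:|x_k|>v\}\le2\|x'\|_1/v+4\|x''\|_2^2/v^2\le C\eta_N^{-1}m^{1-s}v^{-s}.
\]
Integrating against $qv^{q-1}$ over $0<v<1/m$ bounds the contribution of the terms with $|x_k|\le1/m$ by $C\eta_N^{-1}m^{1-q}$. Finally $\eta_N^{-1}=N\Lambda_N$. $\square$

A \emph{block} of length $N$ is an integer interval $I=[jN,(j+1)N)$ with $j\ge0$.

\begin{lemma}\label{dec}
There are sequences $\bar b\in\ell^1$ and $\rho^N\in\ell^1$ such that $b=\bar b+\sum_N\nabla\rho^N$ pointwise. For a block $I$ of length $N$ put $c_I=\kappa_N^{-1}\max_{n\in I}|\rho_n^N|$. Then, for $1<q\le3$,
\begin{equation}\label{rho}
\|\rho^N\|_q^q+N^q\|\nabla\rho^N\|_q^q\le CN\Lambda_Nm_N^{1-q},\qquad
\sum_{|I|=N}c_I^q\le C\Lambda_Nm_N^{1-q}.
\end{equation}
\end{lemma}

Proof: Define
\[
\rho^N=\Delta^N*\big(r-m_N^{-1}\un_{[0,\infty)}\big),\qquad
\bar b=(b-\omega^{N_0}*b)+\sum_Nm_N^{-1}\Delta^N .
\]
We have $\nabla\rho^N=\Delta^N*b-m_N^{-1}\Delta^N$, and $\omega^M*b=(\nabla\omega^M)*r=O(1/M)$. This gives the decomposition. The sequence $b-\omega^{N_0}*b=\nabla(r-\omega^{N_0}*r)$ is summable by the remark before Lemma \ref{lq}. So is
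\[
\sum_Nm_N^{-1}\Delta^N=m_{N_0}^{-1}\omega^{N_0}-\sum_N(m_N^{-1}-m_{2N}^{-1})\,\omega^{2N},
\]
by (\ref{kernel}) and the monotonicity of $m_N$. Hence $\bar b\in\ell^1$.

The transform of $\rho^N$ is $(\hat\Delta^N/\psi)(m_N-U)/m_N$. With $z=e^{i\theta}\ne1$,
\[
m_N-U(z)=(1-z)\sum_{k=1}^{N-1}u_k(1+z+\dots+z^{k-1})-\frac{u_Nz^N-\sum_{k>N}p_kz^k}{1-z}.
\]
On $B_N$, the function $(1-z)^{\pm1}$ agrees with the transform of a sequence of $\ell^1$ norm at most $CN^{\mp1}$. To see this, multiply it by $\chi(N\theta/2)-\chi(4N\theta)$. Two integrations by parts show that the coefficients of the product are $O(N^{\mp1-1}\min(1,N^2/k^2))$. It follows that $(m_N-U)/m_N$ agrees on $B_N$ with the transform of a sequence $y^N$ satisfying
\[
\|y^N\|_1\le\frac C{m_N}\Big(\frac1N\sum_{k<N}ku_k+Nu_N\Big)\le C\kappa_N .
\]
Thus $\rho^N=y^N*\Delta^N*r$ is summable, and Lemma \ref{lq} gives $\|\rho^N\|_q^q\le C\kappa_N^qN\Lambda_Nm_N^{1-q}$.

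Finally $\rho^N=\omega^{N/2}*\rho^N$. By (\ref{kernel}) this implies $\|\nabla\rho^N\|_q\le C\|\rho^N\|_q/N$. With Jensen's inequality it also implies
\[
|\rho_n^N|^q\le\frac CN\sum_k(1+|n-k|/N)^{-2}|\rho_k^N|^q .
\]
Maximizing over $n\in I$ and summing over $I$ gives $\kappa_N^q\sum_Ic_I^q\le C\|\rho^N\|_q^q/N$. $\square$

\subsection*{Appendix C}

We prove the convergence statements. In each case Proposition \ref{basic} gives $S_n\to e_0$ in probability, and $\sup_k\ex|Y_k|<\infty$. It is therefore enough to show that $(S_n)$ is almost surely a Cauchy sequence. This is immediate if $\sum u_k<\infty$, since then $b\in\ell^1$. So we assume $\sum u_k=\infty$ and use Appendix B.

\textbf{A common reduction.} Let $A_k^N=N^{-1}(Y_{k+1}+\dots+Y_{k+N})$. Direct computation gives
\[
(\nabla\rho^N)_kY_k=\rho_k^NA_k^N-\rho_{k-1}^NA_{k-1}^N+T_k^N,
\]
where
\[
T_k^N=\frac{(\nabla\rho^N)_k}N\sum_{i=0}^{N-1}(Y_k-Y_{k+i})+\frac{\rho_k^N}N(Y_k-Y_{k+N}).
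\]
Put
\[
T_*^N=\sup_{0\le n'\le n}\Big|\sum_{k=n'}^nT_k^N\Big|,\qquad D_M=\sup_{n\ge0}\sum_{N\ge M}|\rho_n^NA_n^N| .
\]
For every scale $M$, the sequence $\bar b+\sum_{N<M}\nabla\rho^N$ is summable, so its contribution to $S_n$ converges absolutely almost surely. Hence, almost surely,
\begin{equation}\label{osc}
\limsup_{n,n'\to\infty}|S_n-S_{n'}|\le\sum_{N\ge M}T_*^N+2D_M .
\end{equation}
It suffices to prove that $\sum_N\ex T_*^N<\infty$ and that $D_M\to0$ in probability.

For $0\le i\le N$ we have $Y_k-Y_{k+i}=\sum_j(u_j-u_{j-i})e_{k+j}$, and monotonicity gives $\sum_j|u_j-u_{j-i}|=2m_i\le2m_N$. By Minkowski's inequality and (\ref{max}),
\begin{equation}\label{incr}
\Big\|\sup_{n'\le n}\Big|\sum_{k=n'}^nx_k(Y_k-Y_{k+i})\Big|\Big\|_{\cL^q}\le Cm_N\|x\|_q\sup_k\|e_k\|_{\cL^q}.
\end{equation}
Together with (\ref{rho}), this yields
\begin{equation}\label{T}
\|T_*^N\|_{\cL^q}\le C\big(\Lambda_Nm_NN^{1-q}\big)^{1/q}\sup_k\|e_k\|_{\cL^q}.
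\end{equation}
These bounds hold for martingale differences and $1<q\le2$, with constants that do not depend on the shocks. For a white noise and $1<q<2$, they hold with $\cL^2$ in place of $\cL^q$.

\textbf{Proof of Theorem \ref{tail}(i).} Let $\alpha=1+2d$. Since $\alpha(1-d)>1$, we can choose $1/(1-d)<q_1<\alpha<q_2<2$. The shocks are bounded in $\cL^{q_1}$ and $u\in\ell^{q_1}$. So Proposition \ref{basic} applies, and (\ref{MA}) converges almost surely by (\ref{max}).

Fix a scale $N$. Split $\epsilon_t$ into $\epsilon_t\un\{|\epsilon_t|>N\}$ and $\epsilon_t\un\{|\epsilon_t|\le N\}$, and subtract from each part its conditional mean given the past. The shocks become the sum of two martingale difference sequences. By (\ref{tailcond}), each satisfies
\begin{equation}\label{trunc}
\sup_k\ex|e_k|^q\le CN^{q-\alpha},
\end{equation}
with $q=q_1$ for the first and $q=q_2$ for the second. Since $T_k^N$ and $A_k^N$ are linear in the shocks, we can estimate the two parts separately, assuming (\ref{trunc}).

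By (\ref{T}) and Lemma \ref{band},
\[
\ex(T_*^N)^q\le Cm_N^2l_N^{-2}N^{1-\alpha}=C\lambda_N^2 .
\]
Next, the coefficient of $e_{n+j}$ in $A_n^N$ is $N^{-1}\sum_{i=1}^Nu_{j-i}=O((N+j)^{d-1})$. The $q$th powers of these coefficients sum to $O(N^{1-q(1-d)})$. Within a block $I$ of length $N$, the increments are $A_{k-1}^N-A_k^N=(Y_k-Y_{k+N})/N$. We apply (\ref{incr}) to them with $x=N^{-1}\un_I$, and use $m_N=O(N^d)$. Both contributions have the same order, so
\[
\ex\max_{n\in I}|A_n^N|^q\le CN^{1-q(1-d)}N^{q-\alpha}=CN^{-d(2-q)} .
\]
Summing over blocks, with (\ref{rho}), Lemma \ref{band} and $l_N\ge1$, we get
\[
\ex\sup_{n\ge0}|\rho_n^NA_n^N|^q\le Cm_N^{2-q}l_N^{-2}N^{-d(2-q)}\le C\lambda_N^{2-q}.
\]
Thus, for the original shocks, $\ex T_*^N$ and $\ex\sup_n|\rho_n^NA_n^N|$ are each bounded by a constant times a sum of two fixed positive powers of $\lambda_N$. Both are summable over $N$ by Lemma \ref{scales}(ii). $\square$

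\textbf{Proof of Theorem \ref{square}(a).} Monotonicity gives $u_k\le\|u\|_2(k+1)^{-1/2}$, so Lemma \ref{scales}(ii) applies with $d=1/2$. By (\ref{T}) and Lemma \ref{band}, $\|T_*^N\|_{\cL^2}\le C\lambda_N$, which is summable. The previous estimate of $D_M$ gives no decay at $q=2$, and we replace it by an argument that uses stationarity.

For a block $J$, let $J^+$ be the union of $J$ and the next block of the same length. Put
\[
G_I=\sup_{J\supseteq I}\frac1{|J|}\sum_{k\in J^+}|Y_k|,
\]
where $J$ runs over the blocks of all scales that contain $I$. Then $|A_n^N|\le G_I$ for $n\in I$ and $|I|=N$, and $G_I$ does not increase when $I$ is enlarged. Let $G$ be twice the supremum of the averages of $|Y_k|$ over integer intervals containing $0$. By stationarity, $\pr(G_I>x)\le\pr(G>x)$ for all $I$ and $x$. By the maximal ergodic theorem, $\ex G^2<\infty$.

Let $h(x)=\min(x,1/x)^{1/5}$, with $h(0)=0$. For every nonincreasing sequence $g_N\ge0$,
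\begin{equation}\label{chain}
\sum_N\kappa_N\,h(g_N/m_N)\le C_0,
\end{equation}
where $C_0$ is an absolute constant. Indeed, on the set of scales with $2^j\le g_N/m_N<2^{j+1}$, the value of $m_N$ varies by a factor at most two. By Lemma \ref{scales}(i), this set contributes at most $4\cdot2^{-(|j|-1)/5}$, and we sum over $j\in\mathbb Z$.

The function $H_N(g)=g/h(g/m_N)$, with $H_N(0)=0$, is increasing. Fix $0<\tau<1$. Since $h\le1$,
\[
c_IG_I\le\tau\,h(G_I/m_N)+\big(c_IH_N(G_I)-\tau\big)_+ .
\]
Multiply by $\kappa_N$, sum over the blocks containing a given $n$, and apply (\ref{chain}) along these blocks. This gives
\[
D_M\le C_0\tau+V_M,\qquad V_M=\sum_{N\ge M}\kappa_N\sum_{|I|=N}\big(c_IH_N(G_I)-\tau\big)_+ .
\]
By (\ref{rho}) and Lemma \ref{band}, $\sum_{|I|=N}c_I^q\le Cm_N^{2-q}$. Also $(y-\tau)_+\le\tau^{1-q}y^q$. For $g>0$, $x=g/m_N$ and $q\in\{3/2,3\}$, it follows that
\[
\sum_{|I|=N}\big(c_IH_N(g)-\tau\big)_+\le C\tau^{-2}g^2\,x^{q-2}h(x)^{-q}.
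\]
Take $q=3$ if $x\le1$ and $q=3/2$ if $x>1$. In both cases $x^{q-2}h(x)^{-q}\le h(x)$. Since $H_N$ is increasing, we may replace $G_I$ by $G$ in the expectation of each term of $V_M$. Hence
\[
\ex V_M\le C\tau^{-2}\,\ex\Big[G^2\sum_{N\ge M}\kappa_Nh(G/m_N)\Big].
\]
This tends to zero by (\ref{chain}) and dominated convergence. As $\tau$ is arbitrary, $D_M\to0$ in probability. $\square$

\textbf{Proof of Theorem \ref{square}(b).} Here $|\psi(\theta)|\ge|\theta|/C$, so $\Lambda_N\le C$. Also $m_N\le\|u\|_2\sqrt N$. The white noise form of (\ref{T}) with $q=7/4$ gives $\|T_*^N\|_{\cL^2}\le CN^{-1/7}$. Since $\max_{n\in I}|A_n^N|\le N^{-1}\sum_{k\in I^+}|Y_k|$, (\ref{rho}) with $q=2$ gives
\[
\ex\sup_{n\ge0}|\rho_n^NA_n^N|^2\le C\kappa_N^2\sum_{|I|=N}c_I^2\le C\kappa_N^2/m_N .
\]
By Lemma \ref{scales}(i), $\sum_N\kappa_Nm_N^{-1/2}<\infty$. Hence $\ex D_M\to0$. $\square$

\textbf{Proof of Theorem \ref{convex}.} Summing the second differences twice gives $\gamma(h)=\sum_{k\ge1}\nu_k(k-|h|)_+$. The spectral density with respect to $d\theta/2\pi$ is therefore
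\[
f(\theta)=\sum_{k\ge1}\nu_k\,|1+e^{i\theta}+\dots+e^{i(k-1)\theta}|^2 .
\]
Choose finitely many $k$ with $\nu_k>0$ and greatest common divisor one. The corresponding polynomials have no common zero, so $\inf f>0$.

Let $\nu=\sum\nu_k=\gamma(0)-\gamma(1)$, and consider the symmetric random walk with steps $\pm k$ of probability $\nu_k/(2\nu)$ each. Its first strictly positive value $\xi$ is almost surely defined. Let $F(z)=\ex z^\xi$. For a symmetric walk, the Wiener--Hopf factorization (Feller, 1971, XVIII.3) states that
\[
1-\nu^{-1}\sum_k\nu_k\cos k\theta=c\,|1-F(e^{i\theta})|^2
\]
for a constant $c>0$. Hence $f=\sigma^2|U|^2$, where $\sigma^2=2\nu c$ and $U=(1-F)/(1-z)$ has coefficients $u_k=\pr(\xi>k)$. Assumption 1 is clear, and Assumption 2 holds because $F(e^{i\theta})\ne1$ for $0<|\theta|\le\pi$.

The functions $1-F$ and $1-z$ have positive real part in the disc, so their ratio $U$ is outer. Its boundary values are square integrable, so $U\in H^2$ by Smirnov's theorem. Thus $u$ is the sequence of Wold coefficients of $(X_t)$, and Proposition \ref{basic} and Theorem \ref{square}(b) apply. Since $u\ge0$, we have $\sum_{h\in\mathbb Z}\gamma(h)=\sigma^2(\sum u_k)^2$, which gives the formula for $\sum a_k$. $\square$

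\subsection*{Appendix D}

We prove the divergence statements. With $\zeta_{n,i}$ as in (\ref{rem}), put $w_i=\max_{0\le n<i}|\zeta_{n,i}|$ for $i\ge1$. This is a continuous function of $u_1,\dots,u_i$. Also $w_i\le1$, since $\zeta_{n,i}$ is a difference of two numbers in $[0,1]$.

\begin{lemma}\label{flip}
Suppose that the shocks are independent and symmetric, that (\ref{MA}) converges almost surely, and that $\sum_i\pr(w_i|e_i|>v)=\infty$ for every integer $v\ge1$. Then $\sup_n|S_n|=\infty$ almost surely.
\end{lemma}

Proof: We use L\'evy's reflection argument. By the Borel--Cantelli lemma there is almost surely a first $i$ with $w_i|e_i|>v$. Changing the sign of this $e_i$ preserves the law of the shocks, and changes some $S_n$ by more than $2v$. Hence $\pr(\sup_n|S_n|>v)\ge1/2$ for every $v$. By (\ref{rem}), $S_n-e_0$ depends only on $(e_i)_{i>n}$. So unboundedness is a tail event, and its probability is one. $\square$

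\begin{lemma}\label{echo}
Let $u'$ be admissible with $u'_k=0$ for $k\ge K$. For an integer $L\ge4K$ and $0<\mu<1$, put
\[
u_k=(1-\mu)u'_k+\mu\un\{k<L\}\quad(k\ge0),\qquad J=\big\lfloor(\mu L/(60K))^2\big\rfloor .
\]
There are disjoint sets $E_1,\dots,E_J$, each of at least $L/4$ integers, such that
\[
w_i\ge\frac\mu{60K\sqrt j}\ge\frac1L\qquad(i\in E_j).
\]
\end{lemma}

Proof: Let $F_0$ be the step generating function of $u'$, so that $F=(1-\mu)F_0+\mu z^L$. Then
\[
\sum_nr_nz^n=\frac1\mu\sum_{j\ge0}z^{jL}\,\Gamma(z)^{j+1},\qquad\Gamma=\frac\mu{1-(1-\mu)F_0}.
\]
Here $\Gamma$ generates the law of a geometric number of steps, each at most $K$. Its variance is at most $2K^2/\mu^2$. Call its mean $\bar\gamma$. For $j\ge1$, the law generated by $\Gamma^{j+1}$ has standard deviation at most $v_j=2K\sqrt j/\mu$. By Chebyshev's inequality, it gives mass at least $3/4$ to the at most $5v_j$ integers within $2v_j$ of its mean. So there is an integer $n_j\ge jL$ with
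\[
|n_j-jL-(j+1)\bar\gamma|\le2v_j,\qquad r_{n_j}\ge\frac3{20\mu v_j}\ge\frac1{15K\sqrt j}.
\]
For $j\le J$ we have $2v_j<L/4$ and $r_{n_j}\ge4/(\mu L)$. Consecutive $n_j$ are then at least $L/2$ apart. The sets $E_j=[n_j+K,n_j+L/2)\cap\mathbb Z$ are therefore disjoint, and each has at least $L/4$ elements.

Let $i\in E_j$. The window $(i-L,i-K]$ consists of at least $L/2$ positive integers and contains $n_j$. Since $u_k\ge\mu$ for $0\le k<L$, (\ref{ur}) shows that the sum of $r$ over the window is at most $1/\mu$. So it contains an $n'$ with $r_{n'}\le2/(\mu L)\le r_{n_j}/2$. For $k$ in the window, $u_{i-k}=\mu$. Hence
\[
2w_i\ge|\zeta_{n_j,i}-\zeta_{n',i}|=\mu(r_{n_j}-r_{n'})\ge\mu r_{n_j}/2 .\qquad\square
\]

\textbf{Proof of Theorem \ref{tail}(ii).} Let $\tilde e_i=e_i-e_i'$, where $(e_i')$ is an independent copy of the shocks. If $\pr(|e_0|\le x_0)\ge1/2$, then $\pr(|\tilde e_0|>x)\ge\frac12\pr(|e_0|>x+x_0)$. So $x^{1+2d}\,\pr(|\tilde e_0|>x)$ is unbounded.

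Consider the Banach space of sequences with $u_k=o(k^{d-1})$, with norm $\sup_k(k+1)^{1-d}|u_k|$. Let $\mathcal U$ be the set of its nonincreasing elements with $1=u_0>u_1$. These are admissible. The set $\mathcal U$ is relatively open in a closed set, so Baire's theorem holds in it, and its finitely supported elements are dense. For positive integers $v$ and $A$, the set
\[
\mathcal O_{v,A}=\Big\{u\in\mathcal U:\ \sum_i\pr(w_i|\tilde e_i|>v)>A\Big\}
\]
is open, because each term is lower semicontinuous in $u$.

It is also dense. Take a finitely supported $u'\in\mathcal U$ and $\delta>0$, and apply Lemma \ref{echo} with $\mu=\delta L^{d-1}$ and $L$ large. The resulting $u\in\mathcal U$ is within $\delta$ of $u'$, and
\[
\sum_i\pr(w_i|\tilde e_i|>v)\ge\frac{JL}4\,\pr(|\tilde e_0|>vL)\ge c\,L^{1+2d}\,\pr(|\tilde e_0|>vL),
\]
where $c>0$ depends only on $\delta$ and $K$. The right side is unbounded in $L$.

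Choose $u$ in the intersection of all the $\mathcal O_{v,A}$. If (\ref{MA}) converges almost surely for $e$, it does so for $\tilde e$, and Lemma \ref{flip} shows that the partial sums formed with $\tilde e$ are unbounded. They are the difference of two copies of $(S_n)$. Hence $(S_n)$ is unbounded with positive probability, and so with probability one by the zero-one law. $\square$

\textbf{Proof of the last statement of Theorem \ref{square}.} Define $\mathcal U$ in the same way inside $\ell^2$, and take $\mu=\delta/\sqrt L$. The perturbation has norm at most $\delta$, and Lemma \ref{echo} gives
\[
\sum_iw_i^2\ge\frac{\delta^2}{4(60K)^2}\sum_{j=1}^J\frac1j\longrightarrow\infty\qquad(L\to\infty).
\]
By Baire's theorem, some $u\in\mathcal U$ has $\sum w_i^2=\infty$. Choose $1\le v_i\to\infty$ with $\sum w_i^2/v_i^2=\infty$. If $i\ge1$ and $w_i>0$, let $e_i$ take each of the values $\pm v_i/w_i$ with probability $w_i^2/(2v_i^2)$, and the value $0$ otherwise. Let the remaining $e_i$ be random signs, and take them all independent. They have mean zero and variance one, so (\ref{MA}) converges almost surely, and Lemma \ref{flip} applies. $\square$

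\subsection*{Appendix E}

\textbf{Proof of Theorem \ref{finite}.} Take $\sigma=1$. For a real polynomial $P=\sum P_kz^k$, the variance of $\sum P_kX_{t-k}$ is $\|PU\|_2^2$, the sum of the squared coefficients of $PU$. In particular $\sigma_n^2\ge1$.

Put $t_k=(1-k/n)_+$ and $Q(z)=(1-z)\sum_{k\ge0}t_kr_kz^k$. Then $Q$ has degree at most $n$, $Q(0)=1$ and $Q(1)=0$. The renewal equation $r_k=\sum_{j=1}^kp_jr_{k-j}$, for $k\ge1$, gives
\[
QU=(1-F)\sum_kt_kr_kz^k=1-\sum_{k\ge1}y_kz^k,\qquad y_k=\sum_{j=1}^kp_jr_{k-j}(t_{k-j}-t_k).
\]
Hence $0\le y_k\le\ex\min(\xi,n)/n=m_n/n$. Setting $z=1$ shows that $\sum y_k=1$. Therefore
\[
\sigma_n^2\le\|QU\|_2^2=1+\sum_ky_k^2\le1+m_n/n\le2 .
\]

Next, let $P$ have degree at most $n$, and write $PU=\sum_kx_kz^k$. Since $P/(1-z)=PU/(1-F)$, we have $P(1)=\sum_kx_kr_{l-k}$ for every $l\ge n$. Summing (\ref{ur}) over $2n$ consecutive indices shows that any $n$ consecutive terms of $r$ have sum at most $2n/m_n$. Averaging over $n\le l<2n$ thus gives
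\begin{equation}\label{point}
|P(1)|^2\le\Big(\frac2{m_n}\sum_{k<2n}|x_k|\Big)^2\le\frac{8n}{m_n^2}\,\|PU\|_2^2 .
\end{equation}
The backward prediction polynomials $(z^j-\sum_{k=1}^j\phi_{j,k}z^{j-k})/\sigma_j$ are orthonormal for the norm $\|PU\|_2$, and their values at $1$ are $(1-s_j)/\sigma_j$. Applying (\ref{point}) to their linear combinations, and using $\sigma_j^2\le2$, we obtain
\begin{equation}\label{avg}
\sum_{j=1}^n(1-s_j)^2\le16n/m_n^2 .
\end{equation}

The Durbin--Levinson recursion gives $\sigma_j^2=\sigma_{j-1}^2(1-\phi_{j,j}^2)$ and $1-s_j=(1-s_{j-1})(1-\phi_{j,j})$, where $s_0=0$ and $|\phi_{j,j}|<1$. So $1-s_j>0$. With $n_1=\lceil n/2\rceil$,
\[
\sum_{j>n_1}\phi_{j,j}^2\le\log\sigma_{n_1}^2\le2m_n/n .
\]
Let $n_2=\lfloor n/(2m_n)\rfloor$, so that $n-n_2\ge n_1$. By the Cauchy--Schwarz inequality, $\sum_{n-n_2<j\le n}|\phi_{j,j}|\le1$. Hence $1-s_n\le\mathrm e\,(1-s_j)$ for $n-n_2\le j\le n$. There are at least $n/(2m_n)$ such indices, so (\ref{avg}) gives
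\[
(1-s_n)^2\le32\,\mathrm e^2/m_n\le256/m_n .
\]

Under long memory it follows that $s_n\to1=\sum a_k$. Under short memory the autocovariance is summable and the spectral density is positive. Baxter's (1962) theorem then gives $\sum_{k\le n}|\phi_{n,k}-a_k|\to0$, so $s_n\to\sum a_k<1$. $\square$

\section*{References}
\small
\parskip 3pt

Barndorff-Nielsen, O.E. (2011). Stationary infinitely divisible processes. \emph{Brazilian Journal of Probability and Statistics} 25, 294--322.

Baxter, G. (1962). An asymptotic result for the finite predictor. \emph{Mathematica Scandinavica} 10, 137--144.

Bloomfield, P. (1985). On series representations for linear predictors. \emph{Annals of Probability} 13, 226--233.

Burkholder, D.L. (1973). Distribution function inequalities for martingales. \emph{Annals of Probability} 1, 19--42.

Candelpergher, B., Miniconi, M. and Pelgrin, F. (2015). Long-memory process and aggregation of AR(1) stochastic processes: A new characterization. arXiv:1506.07446.

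Christ, M. and Kiselev, A. (2001). Maximal functions associated to filtrations. \emph{Journal of Functional Analysis} 179, 409--425.

Erd\H{o}s, P., Feller, W. and Pollard, H. (1949). A property of power series with positive coefficients. \emph{Bulletin of the American Mathematical Society} 55, 201--204.

Feller, W. (1971). \emph{An Introduction to Probability Theory and Its Applications}, Vol.\ II, 2nd ed. Wiley.

Ford, N., Savostyanov, D.V. and Zamarashkin, N.L. (2013). On the decay of elements of inverse triangular Toeplitz matrix. arXiv:1308.0724.

Gomilko, A. and Tomilov, Y. (2017). On the problem by Erd\"os--de Bruijn--Kingman on regularity of reciprocals for exponential series. arXiv:1701.04357.

Granger, C.W.J. (1980). Long memory relationships and the aggregation of dynamic models. \emph{Journal of Econometrics} 14, 227--238.

Inoue, A. and Kasahara, Y. (2006). Explicit representation of finite predictor coefficients and its applications. \emph{Annals of Statistics} 34, 973--993.

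Kaluza, T. (1928). \"Uber die Koeffizienten reziproker Potenzreihen. \emph{Mathematische Zeitschrift} 28, 161--170.

Kokoszka, P.S. and Taqqu, M.S. (1995). Fractional ARIMA with stable innovations. \emph{Stochastic Processes and their Applications} 60, 19--47.

Lewbel, A. (1994). Aggregation and simple dynamics. \emph{American Economic Review} 84, 905--918.

Parke, W.R. (1999). What is fractional integration? \emph{Review of Economics and Statistics} 81, 632--638.

Pourahmadi, M. (2001). \emph{Foundations of Time Series Analysis and Prediction Theory}. Wiley.

Robinson, P.M. (1978). Statistical inference for a random coefficient autoregressive model. \emph{Scandinavian Journal of Statistics} 5, 163--168.

Taqqu, M.S. and Levy, J.B. (1986). Using renewal processes to generate long-range dependence and high variability. In \emph{Dependence in Probability and Statistics}, 73--89. Birkh\"auser.

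Taylor, J.B. (1980). Aggregate dynamics and staggered contracts. \emph{Journal of Political Economy} 88, 1--23.

Wiener, N. and Masani, P. (1958). The prediction theory of multivariate stochastic processes, II. \emph{Acta Mathematica} 99, 93--137.

Zaffaroni, P. (2004). Contemporaneous aggregation of linear dynamic models in large economies. \emph{Journal of Econometrics} 120, 75--102.

\end{document}
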